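\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{program}{Program}
\newtheorem*{definition}{Definition}

\newcommand{\one}{\mathbf{1}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\cF}{\mathcal{F}}
\DeclareMathOperator{\tr}{tr}

\title{A short proof of exact recovery for unbalanced multisection\\ by semidefinite programming}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Perry and Wein proved that two semidefinite programs (SDPs) achieve exact recovery in the planted partition model down to the information-theoretic threshold, for any fixed number of communities of unequal sizes. We give a short proof of their theorem. It rests on a deterministic criterion: the SDPs are exact as soon as every vertex prefers its own community by more than a constant times the spectral norm of the noise. The criterion comes from a direct comparison of objective values, with no dual program to solve. The theorem then follows from one Chernoff bound and the standard bound on the spectral norm of a random graph.
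\end{abstract}

\section{Introduction}

\subsection{Community detection}

In the stochastic block model \cite{hll}, a hidden partition of the vertices governs the edge probabilities of a random graph. The problem of {\bf exact recovery} is to find this partition, without a single error, from one sample of the graph. Abbe and Sandon \cite{as} determined when this can be done. Perry and Wein \cite{pw} showed that, in the planted partition model, semidefinite programming reaches the Abbe--Sandon threshold whatever the relative sizes of the communities. Their argument constructs a dual certificate through a long sequence of choices and error estimates. The purpose of this paper is to prove the same theorem without that construction.

\subsection{Models}

The {\bf planted partition model} has $n$ vertices, divided into communities $S_1,\ldots,S_r$ of sizes $s_1,\ldots,s_r$. Edges appear independently, with probability $p$ inside a community and probability $q$ between communities; there are no loops. We work in the regime of \cite{pw}:
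$$ p = \tilde p\,\frac{\log n}{n}, \qquad q = \tilde q\,\frac{\log n}{n}, \qquad \frac{s_i}{n} \to \pi_i, $$
where $r \ge 2$, $\tilde p > \tilde q > 0$ and $\pi_1,\ldots,\pi_r > 0$ are fixed. Implied constants may depend on these parameters. If the partition is itself random, we condition on it. The phrase {\bf with high probability} refers to a probability tending to $1$ as $n \to \infty$.

\subsection{Contributions and prior work}

Our contribution is a new proof of the main theorem of \cite{pw}. It covers both programs (known and unknown sizes), the whole parameter range of that theorem, and uniqueness of the optimum. The only result we import is a bound on the spectral norm of a centered adjacency matrix \cite{lr}, which \cite{pw} imports as well.

For two equal communities, Abbe, Bandeira and Hall \cite{abh} conjectured that an SDP reaches the threshold, and this was proved by Hajek, Wu and Xu \cite{hwx} and by Bandeira \cite{ban}. Two unequal communities were treated in \cite{hwx2}, and several equal communities in \cite{hwx2,abkk}. These proofs reduce the validity of a dual certificate to a lower bound on differences of degrees. Our criterion has the same form as theirs; see in particular Theorem~2.2 of Agarwal et al.\ \cite{abkk}, which concerns equal sizes and an SDP with row-sum constraints. Later sharp analyses include those of Fei and Chen \cite{fc2} for two equal communities and of Guo, Fang and Lu \cite{gfl} for logarithmically many equal communities. For several unequal communities the survey \cite{lcx} refers to \cite{pw}, and we know of no other proof.

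Several of our ingredients are borrowed. Chen and Xu \cite{cx} and Fei and Chen \cite{fc} compare objective values directly, splitting the noise along the column space of the planted solution and measuring errors in the entry-wise $\ell_1$ norm. We do the same, although their recovery conditions are not sharp in the constants. The sign observation (\ref{eq:aligned}) below is the one behind the robustness argument of Feige and Kilian \cite{fk}. Corrections of the shape $N + N^\top$ in Lemma~\ref{lemma:stable} occur in the certificates of \cite{hwx2,abkk}. The importance of the planted solution having rank $r-1$ was pointed out in \cite{pw}. What we add is the one-sided estimate of Lemma~\ref{lemma:stable}, and the reweighting in Proposition~\ref{prop:criterion} that reduces the problem to it.

\subsection{Overview of techniques}

Let $B$ be the objective matrix, $\hat X$ the planted solution, and $X$ any other feasible point. We want to show $\langle B, \hat X - X\rangle > 0$. The \emph{margin} of a vertex against a rival community is its total $B$-weight to its own community, minus its total $B$-weight to the rival. Above the threshold, all margins are $\Omega(\log n)$.

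It is natural to split $B$ into its mean and a noise term. The mean favors $\hat X$ in every entry. The noise has small spectral norm, but at a few vertices it has negative margins of order $\log n$, comparable to the signal. We therefore split $B = M + W$ differently. The matrix $M$ is the mean, with each row and column scaled down far enough that the margins of $M$ do not exceed those of $B$. It still favors $\hat X$ by $\Omega(\log n/n)$ in every entry. Since most vertices need almost no scaling, $W$ still has small spectral norm, and now it has \emph{no} negative margins. We show that such a $W$ can cost only $O(\|W\|/n)$ per unit of $\ell_1$ distance from $\hat X$, which is negligible next to the gain from $M$.

The matrix $M$ is a relative of the rank-one blocks in the certificate of \cite{pw}. Those blocks must have exactly prescribed row and column sums. This leads to a multiplier for each vertex, a balance equation for each community, correction terms to enforce those equations, and tail bounds at two scales to control the corrections. Our $M$ only has to satisfy inequalities, and these hold by its definition, so none of those steps is needed.

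\subsection{Organization of this paper}

Section~\ref{section:algorithms} states the programs and the theorem. Section~\ref{section:lower-bounds} recalls the threshold and converts it into a bound on margins. Section~\ref{section:robustness} records the sign observation and the robustness that it implies. Section~\ref{section:proof} proves the deterministic criterion and deduces the theorem.

\section{Semidefinite algorithms and results}
\label{section:algorithms}

Let $A$ be the adjacency matrix and $J$ the all-ones matrix, and let $\one_i$ be the indicator vector of $S_i$. Vertices are denoted $u,v$ and communities $i,j,k$. For matrices, $\langle\cdot,\cdot\rangle$ is the entry-wise inner product, $\|\cdot\|$ the spectral norm, $\|\cdot\|_F$ the Frobenius norm, and $\|\cdot\|_1$ the sum of the absolute values of the entries.

The {\bf centered partition matrix}
\begin{equation}\label{eq:xhat}
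\hat X = \frac{1}{r-1}\sum_{i<j} (\one_i - \one_j)(\one_i-\one_j)^\top
\end{equation}
has entries $1$ within communities and $-1/(r-1)$ between them. It belongs to the feasible region of Frieze and Jerrum \cite{fj},
$$ \cF = \Big\{ X \succeq 0 \;:\; X_{uu} = 1 \text{ and } X_{uv} \ge -\tfrac{1}{r-1} \text{ for all } u,v \Big\}. $$
The two programs of \cite{pw} are the following.

\begin{program}[Known sizes]\label{prog:known}
Maximize $\langle A, X\rangle$ over $X \in \cF$, subject to
$$ \langle J, X\rangle = \frac{r}{r-1}\sum_i s_i^2 - \frac{n^2}{r-1} \quad \big(= \langle J,\hat X\rangle\big). $$
\end{program}

\begin{program}[Unknown sizes]\label{prog:unknown}
Maximize $\langle A - \omega J, X\rangle$ over $X \in \cF$, where
$$ \omega = \frac{\log(1-q) - \log(1-p)}{\log(p/q) + \log(1-q) - \log(1-p)}. $$
\end{program}

The numerator of $\omega$ is $(1+o(1))(p-q)$ and the denominator tends to $\log(\tilde p/\tilde q)$. Hence
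\begin{equation}\label{eq:omega}
\omega = (\tau + o(1))\frac{\log n}{n}, \qquad \tau = \frac{\tilde p - \tilde q}{\log \tilde p - \log \tilde q} \in (\tilde q, \tilde p),
\end{equation}
where the bounds on $\tau$ come from the mean value theorem.

\begin{theorem}[Perry and Wein \cite{pw}]\label{thm:recovery}
Suppose that $(\tilde p,\tilde q,\pi)$ lies above the information-theoretic threshold, that is, condition (\ref{eq:threshold}) below holds. Then, with high probability, $\hat X$ is the unique optimum of Program~\ref{prog:known} and of Program~\ref{prog:unknown}.
\end{theorem}

We will prove a quantitative form: there is a constant $c>0$ such that, with high probability,
\begin{equation}\label{eq:growth}
\langle A - \omega J, \hat X - X\rangle \;\ge\; c\,\frac{\log n}{n}\,\|\hat X - X\|_1 \qquad \text{for all } X \in \cF.
\end{equation}
This gives the theorem for Program~\ref{prog:unknown} at once. It also gives it for Program~\ref{prog:known}, whose feasible points satisfy $\langle J, \hat X - X\rangle = 0$.

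\section{Lower bounds}
\label{section:lower-bounds}

In the planted partition model, the {\bf Chernoff--Hellinger divergence} of \cite{as} between communities $i \ne j$ is $D_+(i,j) = \max_{t \in [0,1]} D_t(i,j)$, where
$$ D_t(i,j) = \pi_i\big(t\tilde p + (1-t)\tilde q - \tilde p^{\,t}\tilde q^{\,1-t}\big) + \pi_j\big(t\tilde q + (1-t)\tilde p - \tilde q^{\,t}\tilde p^{\,1-t}\big). $$
(The general definition has a term for every community, but here the other terms vanish.) Abbe and Sandon showed that exact recovery is possible when
\begin{equation}\label{eq:threshold}
D := \min_{i \ne j} D_+(i,j) > 1,
\end{equation}
and impossible when $D<1$. As in \cite{pw}, the boundary $D=1$ is not considered. We need only the definition of $D$, which enters through the following quantities.

\begin{definition}
The {\bf margins} of a symmetric $n\times n$ matrix $W$ are the numbers
$$ m_{uj}(W) = \sum_{v \in S_i} W_{uv} - \sum_{v \in S_j} W_{uv} \qquad (u \in S_i,\ j \ne i). $$
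\end{definition}

\begin{lemma}\label{lemma:chernoff}
If $D>1$, there is a constant $\epsilon > 0$ such that, with high probability, every margin of $A - \omega J$ is at least $\epsilon \log n$.
\end{lemma}

\begin{proof}
Put $L = \log(\tilde p/\tilde q)$ and $\epsilon = (D-1)/(2L)$. For $u \in S_i$ and $j \neq i$, the margin is $m = Y - Z - \omega(s_i - s_j)$, with independent $Y \sim \mathrm{Binom}(s_i - 1,p)$ and $Z \sim \mathrm{Binom}(s_j,q)$. Let $t$ maximize $D_t(i,j)$ and set $\lambda = (1-t)L$, so that
$$ \tilde p e^{-\lambda} = \tilde p^{\,t}\tilde q^{\,1-t}, \qquad \tilde q e^{\lambda} = \tilde q^{\,t}\tilde p^{\,1-t}, \qquad \lambda\tau = (1-t)(\tilde p - \tilde q). $$
Using $\log(1+x) \le x$ and (\ref{eq:omega}),
\begin{align*}
\log \EE e^{-\lambda m} &\le (s_i-1)\,p\,(e^{-\lambda}-1) + s_j\, q\,(e^{\lambda}-1) + \lambda\omega(s_i - s_j) \\
&= \big[\pi_i(\tilde p^{\,t}\tilde q^{\,1-t} - \tilde p) + \pi_j(\tilde q^{\,t}\tilde p^{\,1-t} - \tilde q) + (1-t)(\tilde p-\tilde q)(\pi_i - \pi_j) + o(1)\big]\log n \\
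&= \big[-D_+(i,j) + o(1)\big]\log n.
\end{align*}
Since $0 \le \lambda \le L$, Markov's inequality gives $\Pr[m < \epsilon\log n] \le n^{L\epsilon - D + o(1)}$. There are fewer than $rn$ margins, so the total failure probability is at most $n^{-(D-1)/2 + o(1)}$.
\end{proof}

\section{Semirandom robustness}
\label{section:robustness}

\begin{definition}
A matrix $M$ is {\bf aligned} if $M_{uv} \ge 0$ when $u,v$ lie in the same community (including $u=v$), and $M_{uv} \le 0$ otherwise.
\end{definition}

A positive semidefinite matrix with unit diagonal has entries at most $1$. So the entries of any $X \in \cF$ lie in $[-\frac{1}{r-1},1]$, and $\hat X - X$ is aligned. It follows that
\begin{equation}\label{eq:aligned}
\langle M, \hat X - X\rangle \;\ge\; \Big(\min_{u,v}|M_{uv}|\Big)\,\|\hat X - X\|_1 \;\ge\; 0 \qquad \text{for aligned $M$ and $X \in \cF$.}
\end{equation}

A {\bf monotone adversary} \cite{fk}, who inserts edges within communities and deletes edges between them, adds an aligned matrix to $A$. By (\ref{eq:aligned}) this preserves (\ref{eq:growth}). Thus our proof also yields the semirandom version of Theorem~\ref{thm:recovery} given in \cite{pw}.

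\section{Proof of exact recovery}
\label{section:proof}

Everything in this section is deterministic until Section~\ref{section:finish}.

\subsection{Notation}

Write $s = \min_i s_i$ and $\rho = n/s$, so that $2 \le r \le \rho$. A matrix $C$ is {\bf block-constant} if it is constant on each $S_i \times S_j$. Sums, products and transposes of such matrices are again block-constant. The value of $C$ on $S_i\times S_j$ is $\one_i^\top C \one_j/(s_i s_j)$, so
\begin{equation}\label{eq:block}
\max_{u,v}|C_{uv}| \le \|C\|/s \qquad \text{for block-constant $C$.}
\end{equation}
The margins of a symmetric matrix $W$ that involve communities $i$ and $j$ are, up to sign, distinct coordinates of $W(\one_i - \one_j)$. Summing over all margins,
\begin{equation}\label{eq:margin-sum}
\sum_{u,j} m_{uj}(W)^2 \le \sum_{i<j} (s_i+s_j)\,\|W\|^2 \le rn\,\|W\|^2.
\end{equation}

\subsection{Matrices with nonnegative margins}

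We first bound how far an objective with nonnegative margins can favor $X$ over $\hat X$.

\begin{lemma}\label{lemma:stable}
Let $W$ be a symmetric matrix whose margins are all nonnegative. Then for all $X \in \cF$,
$$ \langle W, \hat X - X\rangle \;\ge\; -\frac{9\rho^2\,\|W\|}{n}\,\|\hat X - X\|_1. $$
\end{lemma}

\begin{proof}
Write $\Delta = \hat X - X$. Spread each margin evenly over the rival community: for $u \in S_i$ and $v \in S_j$, let
$$ N_{uv} = \begin{cases} -m_{uj}(W)/s_j & \text{if } j \ne i, \\ 0 & \text{if } j = i, \end{cases} $$
and set $U = W - N - N^\top$. Since $N + N^\top$ is aligned, (\ref{eq:aligned}) gives $\langle W,\Delta\rangle \ge \langle U,\Delta\rangle$. By (\ref{eq:margin-sum}) we have $\|N\|_F^2 \le rn\|W\|^2/s \le \rho^2\|W\|^2$, and so $\|U\| \le 3\rho\|W\|$.

Let $\Pi$ be the orthogonal projection onto $\mathrm{span}\{\one_j - \one_k\}_{j,k}$, and let $P = I - \Pi$. The matrix $\Pi$ is block-constant, being symmetric with columns that are constant on communities. We split $U$ into $PUP$ and $U - PUP$.

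For the first part, $P\hat X = 0$ by (\ref{eq:xhat}), so $-P\Delta P = PXP$ is positive semidefinite. As $\Delta$ has zero diagonal, the trace of this matrix is $-\langle P,\Delta\rangle = \langle \Pi,\Delta\rangle$, which is at most $\|\Delta\|_1/s$ by (\ref{eq:block}). Therefore
\begin{equation}\label{eq:part1}
\langle PUP,\Delta\rangle = -\langle U, PXP\rangle \ge -\|U\|\tr(PXP) \ge -\|U\|\,\|\Delta\|_1/s.
\end{equation}

The second part is block-constant. To see this, note that $(N\one_j)_u = (W\one_j)_u - (W\one_i)_u$ for $u \in S_i$ and every $j$, including $j=i$. Thus $N$ and $W$ agree on each vector $\one_j - \one_k$, which means that $N\Pi = W\Pi$ and $U\Pi = -N^\top\Pi$. The entry $(N^\top\Pi)_{uv}$ is the inner product of column $u$ of $N$ with column $v$ of $\Pi$, and these columns depend only on the communities of $u$ and $v$. So $U\Pi$ is block-constant, and hence so is $U - PUP = U\Pi + (U\Pi)^\top - \Pi(U\Pi)$. Its spectral norm is at most $2\|U\|$, and (\ref{eq:block}) gives
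\begin{equation}\label{eq:part2}
\langle U - PUP,\Delta\rangle \ge -2\|U\|\,\|\Delta\|_1/s.
\end{equation}
Now add (\ref{eq:part1}) and (\ref{eq:part2}), and use $3\|U\|/s \le 9\rho^2\|W\|/n$.
\end{proof}

\subsection{A deterministic criterion}

In the next statement $B$ is the objective and $\bar B$ plays the role of its mean.

\begin{proposition}\label{prop:criterion}
Let $B$ be a symmetric matrix whose margins are all at least $\mu > 0$. Let $\bar B$ be symmetric and aligned, with $0 < a \le |\bar B_{uv}| \le b$ for all $u,v$. Put $\kappa = b/a$ and $\eta = \|B - \bar B\|$. Then for all $X \in \cF$,
$$ \langle B, \hat X - X\rangle \;\ge\; \frac{\mu - 9\rho^4\kappa^2\eta}{\kappa n}\,\|\hat X - X\|_1. $$
\end{proposition}

\begin{proof}
For $u \in S_i$, the margin $m_{uj}$ of an aligned matrix is the sum of the absolute values of the entries of row $u$ over $S_i \cup S_j$. In particular $2as \le m_{uj}(\bar B) \le bn$. Define
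$$ w_u = \min_{j \,:\, u \notin S_j} \frac{m_{uj}(B)}{m_{uj}(\bar B)}, \qquad M_{uv} = \min(w_u,w_v)\,\bar B_{uv}, \qquad W = B - M. $$
We check three properties of this splitting.

First, $w_u \ge \mu/(bn)$ for every $u$. So $M$ is symmetric and aligned, with $|M_{uv}| \ge \mu/(\kappa n)$.

Second, $|M_{uv}| \le w_u|\bar B_{uv}|$ implies $m_{uj}(M) \le w_u\, m_{uj}(\bar B) \le m_{uj}(B)$. So $W$ has nonnegative margins.

Third, $W$ is small. For each $u$ there is a $j$ with $w_u - 1 = m_{uj}(B - \bar B)/m_{uj}(\bar B)$. Applying (\ref{eq:margin-sum}) to $B - \bar B$,
$$ \|M - \bar B\|_F^2 \le b^2\sum_{u,v}\big[(w_u-1)^2 + (w_v-1)^2\big] \le 2nb^2\cdot\frac{rn\eta^2}{(2as)^2} = \frac r2\,\rho^2\kappa^2\eta^2. $$
Since $2 \le r \le \rho$ and $\kappa \ge 1$, we get $\|W\| \le \eta + \frac12\rho^2\kappa\eta \le \rho^2\kappa\eta$.

Finally, apply (\ref{eq:aligned}) to $M$ and Lemma~\ref{lemma:stable} to $W$:
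\[ \langle B,\hat X - X\rangle \ge \Big(\frac{\mu}{\kappa n} - \frac{9\rho^4\kappa\eta}{n}\Big)\|\hat X - X\|_1. \qedhere \]
\end{proof}

\subsection{Application to the planted partition model}
\label{section:finish}

We use the following standard fact about random graphs. Any high-probability bound of size $o(\log n)$ would serve equally well.

\begin{theorem}[{\cite[Theorem 5.2]{lr}}]\label{thm:spectral}
For all $c_0,c_1>0$ there is a constant $C$ with the following property. Let $A$ be the adjacency matrix of a random graph on $n$ vertices whose edges appear independently, each with probability at most $d/n$, where $d \ge c_0\log n$. Then $\|A - \EE A\| \le C\sqrt d$ with probability at least $1 - n^{-c_1}$.
\end{theorem}

\begin{proof}[Proof of Theorem~\ref{thm:recovery}]
Apply Proposition~\ref{prop:criterion} with $B = A - \omega J$ and $\bar B = \EE A + pI - \omega J$. The entries of $\bar B$ are $p - \omega$ within communities and $q - \omega$ between them. By (\ref{eq:omega}), for large $n$ the matrix $\bar B$ is aligned and its entries have absolute value $\Theta(\log n/n)$. Thus we may take $\kappa = O(1)$, and also $\rho = O(1)$. With high probability, Lemma~\ref{lemma:chernoff} allows $\mu = \epsilon\log n$, while Theorem~\ref{thm:spectral} with $d = \tilde p\log n$ gives
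$$ \eta \le \|A - \EE A\| + p = O(\sqrt{\log n}). $$
Hence $\mu - 9\rho^4\kappa^2\eta \ge \frac{\epsilon}{2}\log n$ for large $n$. This proves (\ref{eq:growth}), and with it the theorem.
\end{proof}

\end{document}
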